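# On the Generalized Proximal Point Algorithm with Vanishing Stepsizes for Accretive Operators in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the Eckstein-Bertsekas convergence theorem for the generalized proximal point algorithm from Hilbert space to m-accretive operators on any uniformly convex Banach space that has the Opial property or a Kadec-Klee dual. For relaxation factors $\rho_k\le1$, the stepsizes $c_k$ need only satisfy $\sum_k\rho_k\min\{1,c_k^2\}=\infty$, whatever the modulus of convexity. This condition is also necessary in $L^p(0,1)$, $1<p<\infty$. Over-relaxed steps are permitted if their stepsizes are bounded away from zero and their factors stay uniformly below a constant of the space, which is 2 in Hilbert space. The proof rests on a residual estimate, for $\rho_k\le 1$, that holds in every normed space. For the exact unrelaxed method, this estimate gives the exact worst case over accretive operators for every sequence of stepsizes.

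**Key Words:** Accretive Operators, Proximal Point Algorithm, Relaxation, Banach Space

## 1. Introduction

The *proximal point algorithm* (Rockafellar 1976) seeks a zero of a set-valued operator $T$ by repeatedly applying resolvents $J_{cT}=(I+cT)^{-1}$. Eckstein and Bertsekas (1989) based their treatment of Douglas-Rachford splitting on the *generalized* iteration

$$z^{k+1}=(1-\rho_k)z^k+\rho_kw^k,\qquad \|w^k-J_{c_kT}(z^k)\|\le\varepsilon_k. \tag{G}$$

Their Theorem 3 assumes that $T$ is maximal monotone on a Hilbert space, and that

$$\sum_k\varepsilon_k<\infty,\qquad \inf_k c_k>0,\qquad 0<\inf_k\rho_k\le\sup_k\rho_k<2 .$$

It concludes that $\{z^k\}$ converges weakly to a zero of $T$ if there is one, and is unbounded otherwise.

In Hilbert space, several of these hypotheses can be weakened. When $\rho_k\equiv1$, Brézis and Lions (1978) need only $\sum c_k^2=\infty$. Combettes (2004) allows vanishing relaxation factors and errors with $\sum\rho_k\varepsilon_k<\infty$. Gu and Yang (2020) have found the exact worst-case residual of the unrelaxed method with constant stepsize.

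Many operators of nonlinear analysis are naturally posed in other norms, where *accretivity* takes the place of monotonicity. Convergence results in uniformly convex spaces, under additional geometric hypotheses, go back to Bruck and Reich (1977) and Reich (1977, 1979). Kamimura and Takahashi (2000) treat under-relaxation. The results of this kind known to us either keep the stepsizes away from zero or tie them to the geometry of the space. Thus Reich requires $\sum c_k^q=\infty$ when the modulus of convexity has power type $q$. In $L^p$ with $p>2$, this admits $c_k=(k+1)^{-\alpha}$ only for $\alpha\le1/p$.

The main contribution of this paper is to show that the stepsize condition does not depend on the modulus of convexity. For $\rho_k\le1$, the condition

$$\sum_k\rho_k\min\{1,c_k^2\}=\infty$$

gives weak convergence to a zero, if one exists, in every uniformly convex space with the Opial property or a Kadec-Klee dual. In $L^p(0,1)$ it is necessary as well, so the threshold in the example above is $\alpha\le1/2$ for all $1<p<\infty$. We also allow over-relaxed steps, provided that their stepsizes are bounded below and their factors are bounded away from a constant $1+\kappa(X)$. This constant is 2 in Hilbert space, so the Eckstein-Bertsekas theorem is a special case.

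Our tool is an estimate that uses no geometry at all. When $\rho_k\equiv1$ and resolvents are exact, it states that for any zero $z^*$ of an accretive operator on any normed space,

$$\frac{\|z^n-z^{n+1}\|}{c_n}\ \le\ \frac{2\|z^0-z^*\|}{\pi}\int_{-\infty}^{\infty}\prod_{k=0}^n\frac{1}{1+c_k^2\omega^2}\,d\omega\ \le\ \frac{2\|z^0-z^*\|}{\sqrt{c_0^2+\dots+c_n^2}} .$$

The right-hand side is only twice the Hilbert space bound of Brézis and Lions. For each sequence of stepsizes, some accretive operator attains the first inequality for all $n$ at once.

The method has two sources. Comparing pairs of iterates by a two-index recursion is the technique of Crandall and Liggett (1971) and Kobayashi (1975) in nonlinear semigroup theory. For averaged nonexpansive maps, Baillon and Bruck (1996) and Cominetti, Soto and Vaisman (2014) turned a related recursion into a residual bound by means of random walks. Bravo and Cominetti (2018) proved that bound sharp by a construction in $\ell^\infty$, which we adapt. To our knowledge, the solution of the recursion for variable stepsizes and relaxation factors is new, as is the resulting Banach space convergence theorem.

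Section 2 collects the necessary facts about accretive operators. Section 3 proves the residual estimate and its sharpness in the unrelaxed case, and Section 4 derives the convergence theorem. Section 5 specializes to Hilbert space, to $L^p$, and to firmly nonexpansive maps.

## 2. Accretive Operators

Let $X$ be a real Banach space. We identify an operator with its graph $T\subseteq X\times X$, and write $\operatorname{zer}(T)=\{x\mid(x,0)\in T\}$.

Call a pair $(p,q)$ of vectors *acute* if $\|p\|\le\|p+tq\|$ for all $t\ge0$. An operator $T$ is *accretive* if $(x-x',y-y')$ is acute for all $(x,y),(x',y')\in T$. It is *m-accretive* if, in addition, $\operatorname{im}(I+cT)=X$ for all $c>0$. In Hilbert space, acuteness means $\langle p,q\rangle\ge0$, and by the theorem of Minty (1962) the m-accretive operators are the maximal monotone ones.

If $T$ is m-accretive, each $J_{cT}$ is a nonexpansive map on $X$ whose fixed points are the zeroes of $T$. For $(u,v)\in T$ we have $u=J_{cT}(u+cv)$, and hence

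$$\|J_{cT}(z)-u\|\le\|z-u\|+c\|v\|. \tag{1}$$

We define the *residual* of $z$ to be $r(z)=\|z-J_T(z)\|$. It is 2-Lipschitz in $z$. The choice of stepsize 1 here is immaterial, because (1) with $u=J_{\lambda T}(z)$ gives

$$\|z-J_{cT}(z)\|\le(2+c/\lambda)\,\|z-J_{\lambda T}(z)\|. \tag{2}$$

The following standard inequality (see Kobayashi 1975) compares resolvents with different stepsizes.

**Lemma 1.** Let $T$ be accretive, $(x,y),(x',y')\in T$, and $c,c'>0$. If $z=x+cy$ and $z'=x'+c'y'$, then

$$(c+c')\|x-x'\|\le c'\|z-x'\|+c\|x-z'\| .$$

**Proof.** With $t=cc'/(c+c')$, we have $(c+c')\big(x-x'+t(y-y')\big)=c'(z-x')+c(x-z')$. Take norms and use accretivity. ■

Outside Hilbert space, an over-relaxed resolvent need not be nonexpansive. To measure how much over-relaxation a space tolerates, let $\kappa(X)$ be the largest $\kappa\in[0,1]$ such that

$$\|p-\kappa q\|\le\|p+q\|\qquad\text{for every acute pair }(p,q).$$

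The set of such $\kappa$ is closed and contains 0, so $\kappa(X)$ exists. In Hilbert space $\kappa(X)=1$, and we show in Section 5 that $\kappa(L^p)>0$ for $1<p<\infty$. A sequence of positive relaxation factors is *admissible* if there is some $\bar\rho<1+\kappa(X)$ with $\rho_k\le\max\{1,\bar\rho\}$ for all $k$.

**Lemma 2.** If $\{\rho_k\}$ is admissible, there is $\sigma>0$ such that, for all $k$ and all acute $(p,q)$,

$$\|p+(1-\rho_k)q\|\le\|p+q\|-\sigma\rho_k\big(\|p+q\|-\|p\|\big).$$

**Proof.** When $\rho_k\le1$, convexity of the norm gives the inequality for any $\sigma\le1$. When $\rho_k>1$, let $\kappa=\kappa(X)$ and $\alpha=(\rho_k-1)/\kappa$, so that $\alpha\le\bar\alpha=(\bar\rho-1)/\kappa<1$. Then

$$\|p+(1-\rho_k)q\|\le(1-\alpha)\|p\|+\alpha\|p-\kappa q\|\le\|p+q\|-(1-\bar\alpha)\big(\|p+q\|-\|p\|\big).$$

As $\rho_k\le2$, we may take $\sigma=(1-\bar\alpha)/2$. ■

Let $T$ be m-accretive and $G_k=(1-\rho_k)I+\rho_kJ_{c_kT}$. For $(x,y)\in T$, this map sends $x+c_ky$ to $x+(1-\rho_k)c_ky$. Lemma 2 therefore shows that $G_k$ is nonexpansive when $\{\rho_k\}$ is admissible.

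This fact lets us dispose of errors. Given a sequence obeying (G) and an index $m$, let $\{z_m^k\}_{k\ge m}$ be the exact iteration restarted from $z^m$, that is, $z_m^m=z^m$ and $z_m^{k+1}=G_k(z_m^k)$. By induction,

$$\|z^k-z_m^k\|\le E_m=\sum_{i\ge m}\rho_i\varepsilon_i\qquad\forall\,k\ge m. \tag{3}$$

We now turn to *uniformly convex* spaces, those for which

$$\delta(t)=\inf\big\{1-\tfrac12\|a+b\|\ \big|\ \|a\|\le1,\ \|b\|\le1,\ \|a-b\|\ge t\big\}$$

is positive for $0<t\le2$. Such spaces are reflexive. We will use the demiclosedness principle of Browder (1968): if $X$ is uniformly convex, $J:X\to X$ is nonexpansive, $z^k\to z$ weakly, and $\|z^k-Jz^k\|\to0$, then $Jz=z$.

**Lemma 3.** Let $X$ be uniformly convex and $\eta,R>0$. There is $\gamma>0$ such that $\|p+q\|-\|p\|\ge\gamma$ for every acute pair with $\|p+q\|\le R$ and $\|q\|>\eta$.

**Proof.** Let $A=\|p+q\|$. Since $\|p\|\le A$, we have $A>\eta/2$ and

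$$\|p\|\le\|p+q/2\|\le A\big(1-\delta(\|q\|/A)\big).$$

Thus $\gamma=(\eta/2)\,\delta(\min\{2,\eta/R\})$ will do. ■

The space $X$ has the *Opial property* if $\liminf\|z^k-u\|<\liminf\|z^k-u'\|$ whenever $z^k\to u$ weakly and $u'\ne u$. A space has the *Kadec-Klee property* if every sequence of unit vectors converging weakly to a unit vector converges in norm. Every uniformly convex space has the latter property.

The next lemma is known (Opial 1967; Reich 1979; García Falset, Kaczor, Kuczumow and Reich 2001). We include the argument for completeness.

**Lemma 4.** Let $X$ be uniformly convex, and suppose that $X$ has the Opial property or $X^*$ has the Kadec-Klee property. Let $z^{k+1}=G_k(z^k)$, where each $G_k:X\to X$ is nonexpansive. Then at most one weak cluster point of $\{z^k\}$ is a common fixed point of the $G_k$.

**Proof.** Suppose $u\ne u'$ are two such points. Both $\|z^k-u\|$ and $\|z^k-u'\|$ are nonincreasing. Under the Opial property, each of their limits would be strictly smaller than the other, which is impossible.

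Assume instead that $X^*$ has the Kadec-Klee property, and fix $\alpha\in(0,1)$. For $m<n$, let $G=G_{n-1}\circ\dots\circ G_m$ and $w=\alpha z^m+(1-\alpha)u$. The vectors

$$a=(Gw-u)/\alpha,\qquad b=(z^n-Gw)/(1-\alpha)$$

have norm at most $\|z^m-u\|$, and $\alpha a+(1-\alpha)b=z^n-u$. Since $\|z^k-u\|$ converges, uniform convexity gives $\|a-b\|\to0$ as $m\to\infty$, uniformly in $n$. Now

$$Gw-\alpha z^n-(1-\alpha)u=\alpha(1-\alpha)(a-b),\qquad \|Gw-u'\|\le\|w-u'\| .$$

It follows that $\lim_k\|u-u'+\alpha(z^k-u)\|$ exists. Following a subsequence that tends weakly to $u$, we see that this limit is at least $\|u-u'\|$.

We may therefore choose a subsequence $z^{k(i)}$ tending weakly to $u'$, and unit functionals $f_i$, such that

$$f_i(u-u')+i^{-1}f_i(z^{k(i)}-u)\ge\|u-u'\|-i^{-2}\qquad\forall\,i\ge2 .$$

Then $f_i(u-u')\to\|u-u'\|$ and $f_i(z^{k(i)}-u)\ge-1/i$. A subsequence of $\{f_i\}$ converges weakly to some $f$. Since $f(u-u')=\|u-u'\|>0$, the functional $f$ has norm 1, and so the convergence is in norm. Passing to the limit gives $f(u'-u)\ge0$, a contradiction. ■

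## 3. A Residual Estimate for Arbitrary Norms

Lemma 1 and convexity bound the distance between two iterates by an average of distances between earlier pairs. We will construct an explicit function that satisfies these relations with equality, using the trajectory of the algorithm for multiplication by $-i\omega$ in the complex plane. The triangle inequality and accretivity are the only properties used.

**Theorem 1.** Let $T$ be an accretive operator on a normed space. Suppose that

$$(x^k,y^k)\in T,\qquad c_k>0,\qquad z^k=x^k+c_ky^k\qquad(0\le k\le n),$$

$$0<\rho_k\le1,\qquad z^{k+1}=(1-\rho_k)z^k+\rho_kx^k\qquad(0\le k<n).$$

Write $e_k=(1-\rho_k)c_k$. Let $L,\eta\ge0$ be such that every $k<n$ satisfies at least one of the conditions

- (a) $2e_k\le\rho_kL$;
- (b) $e_k\le L$ and $\|z^k-x^k\|\le\eta$.

Then, for every $(u,v)\in T$,

$$\|z^n-x^n\|\le\eta+(c_n+L)\big(\|v\|+2\|z^0-u\|\,I_n\big), \tag{4}$$

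where

$$I_n=\frac1\pi\int_{-\infty}^\infty\frac{1}{(1+c_n^2\omega^2)(1+L^2\omega^2)}\prod_{k<n}\frac{1+e_k^2\omega^2}{1+c_k^2\omega^2}\,d\omega .$$

Furthermore, with $S_n=\sum_{k<n}\rho_k(2-\rho_k)c_k^2$,

$$I_n\le(S_n+c_n^2+L^2)^{-1/2}. \tag{5}$$

**Proof.** Regard $z^0,x^0,z^1,x^1,\dots,z^n,x^n$ as an ordered list of labels, distinct even if the corresponding points coincide. For real $\omega$, attach a complex number to each label by

$$\zeta(z^0)=1,\qquad\zeta(x^k)=\frac{\zeta(z^k)}{1-ic_k\omega},$$

$$\zeta(z^{k+1})=(1-\rho_k)\zeta(z^k)+\rho_k\zeta(x^k)=(1-ie_k\omega)\,\zeta(x^k).$$

For labels $a$ and $b$, let

$$K_\omega(a,b)=\frac1\omega\operatorname{Im}\frac{\overline{\zeta(a)}\,\zeta(b)}{1-iL\omega}.$$

The imaginary part is a bounded odd rational function of $\omega$. Hence $K_\omega$ extends continuously to $\omega=0$ and is $O(\omega^{-2})$ at infinity. Define

$$U(a,b)=\|v\|\,K_0(a,b)+\frac{2\|z^0-u\|}{\pi}\int_{-\infty}^\infty K_\omega(a,b)\,d\omega .$$

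We need three groups of facts about $U$.

First, $K_\omega$ satisfies the following identities for every $\omega$, and therefore so does $U$:

$$U(a,z^{k+1})=(1-\rho_k)U(a,z^k)+\rho_kU(a,x^k), \tag{6}$$

$$U(z^{j+1},b)=(1-\rho_j)U(z^j,b)+\rho_jU(x^j,b), \tag{7}$$

$$(c_j+c_k)U(x^j,x^k)=c_kU(z^j,x^k)+c_jU(x^j,z^k). \tag{8}$$

Here (6) and (7) are immediate from the definition of $\zeta$, while (8) reduces to $c_k(1+ic_j\omega)+c_j(1-ic_k\omega)=c_j+c_k$.

Second, we evaluate $K_\omega$ on equal and adjacent labels. Putting $N_k=|\zeta(x^k)|^2/(1+L^2\omega^2)$, we find

$$K_\omega(a,a)=\frac{L|\zeta(a)|^2}{1+L^2\omega^2},\qquad K_\omega(z^k,x^k)=(c_k+L)N_k,\qquad K_\omega(x^k,z^{k+1})=(L-e_k)N_k. \tag{9}$$

Thus $U(a,a)\ge0$, and condition (b) implies $U(x^k,z^{k+1})\ge0$. Condition (a) is equivalent to $L-e_k\ge(1-\rho_k)(c_k+L)$, and so it implies

$$U(x^k,z^{k+1})\ge(1-\rho_k)U(z^k,x^k). \tag{10}$$

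Third, consider the pairs $(z^0,x^k)$. The rational function $\varphi(\omega)=\zeta(x^k)/(1-iL\omega)$ has all its poles in the open lower half-plane, vanishes at infinity, and has $\varphi(0)=1$. Integrating $\varphi(\omega)/\omega$ around the upper half-plane, indented at the origin, shows that its principal value integral over the real line is $i\pi$. Also $\varphi'(0)=i(t_k+c_k+L)$, where $t_k=\sum_{j<k}\rho_jc_j$. Therefore

$$\frac1\pi\int_{-\infty}^\infty K_\omega(z^0,x^k)\,d\omega=1,\qquad K_0(z^0,x^k)=t_k+c_k+L. \tag{11}$$

On the other hand, accretivity gives $\|x^j-u\|\le\|z^j-u\|+c_j\|v\|$, and hence $\|z^{j+1}-u\|\le\|z^j-u\|+\rho_jc_j\|v\|$. It follows that

$$\|z^0-x^k\|\le2\|z^0-u\|+(t_k+c_k)\|v\|\le U(z^0,x^k). \tag{12}$$

We now claim that

$$\|a-b\|\le\eta+U(a,b) \tag{13}$$

whenever $a$ equals or precedes $b$ in the list. We use induction on the sum of their positions. The case $a=b$ is clear, and five cases remain.

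1. *$a=x^k$ and $b=z^{k+1}$.* Here $\|a-b\|=(1-\rho_k)\|z^k-x^k\|$. Under (b), this is at most $\eta$, and $U(a,b)\ge0$. Under (a), apply the induction hypothesis to $(z^k,x^k)$ and use (10).
2. *$b=z^{k+1}$, and $a$ is no later than $z^k$.* Use $\|a-b\|\le(1-\rho_k)\|a-z^k\|+\rho_k\|a-x^k\|$ and (6).
3. *$a=z^0$ and $b=x^k$.* This follows from (12).
4. *$a=z^{j+1}$ and $b=x^k$, with $j<k$.* Use $\|a-b\|\le(1-\rho_j)\|z^j-b\|+\rho_j\|x^j-b\|$ and (7).
5. *$a=x^j$ and $b=x^k$, with $j<k$.* Use Lemma 1 and (8).

Every pair to which the induction hypothesis is applied is correctly ordered and has a smaller sum of positions. This proves (13). Taking $(a,b)=(z^n,x^n)$ and using (9), we obtain (4).

It remains to prove (5). Either of (a) and (b) gives $e_k\le L$. Since $c_k^2-e_k^2=\rho_k(2-\rho_k)c_k^2$,

$$\prod_{k<n}\frac{1+c_k^2\omega^2}{1+e_k^2\omega^2}\ \ge\ \prod_{k<n}\Big(1+\frac{(c_k^2-e_k^2)\omega^2}{1+L^2\omega^2}\Big)\ \ge\ 1+\frac{S_n\omega^2}{1+L^2\omega^2}.$$

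The integrand of $I_n$ is thus at most $1/\big(1+(S_n+c_n^2+L^2)\omega^2\big)$, and integration gives (5). ■

The connection with random walks is that $\zeta(z^n)$ is the characteristic function of a sum of independent waiting times. The $k$th of these is exponential with mean $c_k$ with probability $\rho_k$, and is zero otherwise. The variance of the sum is $S_n$, which explains why squared stepsizes appear even when the norm is not Euclidean.

Without relaxation, condition (a) holds with $L=\eta=0$.

**Corollary 1.1.** Let $T$ be accretive on a normed space, and suppose that $y^k=(z^k-z^{k+1})/c_k\in Tz^{k+1}$ for all $k$. Then, for all $(u,v)\in T$,

$$\|y^n\|\le\|v\|+\frac{2\|z^0-u\|}{\pi}\int_{-\infty}^\infty\prod_{k=0}^n\frac{1}{1+c_k^2\omega^2}\,d\omega\le\|v\|+\frac{2\|z^0-u\|}{\sqrt{c_0^2+\dots+c_n^2}}. \tag{14}$$

In particular, if $\sum c_k^2=\infty$, then $\|y^n\|\to\inf\{\|v\|\mid v\in\operatorname{im}T\}$, whether or not $T$ has a zero.

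Condition (a) also accommodates under-relaxation.

**Corollary 1.2.** Let $T$ be an m-accretive operator with a zero on any Banach space. Let $\{z^k\}$ obey (G), with $0<\rho_k\le1$ and $\sum\rho_k\varepsilon_k<\infty$. Put $L_n=\max_{k<n}2(1-\rho_k)c_k/\rho_k$, and suppose that $(1+L_n)/\sqrt{S_n}\to0$. Then $r(z^n)\to0$. If $J_T$ maps bounded sets to relatively compact sets, then $\{z^n\}$ converges in norm to a zero of $T$.

**Proof.** Let $z^*$ be a zero. Apply Theorem 1 to the exact sequence $z_m^m,\dots,z_m^n$, with final stepsize 1, $L=L_n$, $\eta=0$, and $(u,v)=(z^*,0)$. In view of (3),

$$r(z^n)\le2E_m+\frac{2(1+L_n)\|z^m-z^*\|}{\sqrt{S_n-S_m+1}} .$$

Letting $n\to\infty$ and then $m\to\infty$ gives $r(z^n)\to0$.

By (3), $\|z^n-z\|\le\|z^m-z\|+E_m$ for $n\ge m$ and every zero $z$, so $\{z^n\}$ is bounded. Under the compactness hypothesis, some subsequence of $\{J_T(z^n)\}$ converges. The corresponding subsequence of $\{z^n\}$ has the same limit, which must be a zero. The last inequality then forces the whole sequence to converge. ■

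The hypothesis on $L_n$ holds, for example, if $\sum c_k^2=\infty$ and either $\rho_k\equiv1$, or $\inf\rho_k>0$ and $\sup c_k<\infty$.

We next show that the first bound in (14) cannot be lowered for any choice of stepsizes. The idea of building an example in $\ell^\infty$ from a four-point inequality is that of Bravo and Cominetti (2018).

**Theorem 2.** For any positive sequence $\{c_k\}$, there exist an accretive operator $T$ on $\ell^\infty$ containing $(0,0)$, and a sequence as in Corollary 1.1 with $z^0\ne0$, such that the first inequality of (14) is an equality for $(u,v)=(0,0)$ and every $n$.

**Proof.** Use the functions $\zeta$ and $K_\omega$ of the preceding proof with $\rho_k\equiv1$ and $L=0$. They depend only on the stepsizes. Write $\zeta_k=\prod_{l<k}(1-ic_l\omega)^{-1}$, and define

$$h(j,k)=\frac1\pi\int_{-\infty}^\infty\frac{\operatorname{Im}(\bar\zeta_j\zeta_k)}{\omega}\,d\omega\quad(0\le j\le k),\qquad g(j,k)=\frac1\pi\int_{-\infty}^\infty\operatorname{Re}(\bar\zeta_j\zeta_k)\,d\omega\quad(1\le j\le k).$$

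Then $h(j,j)=0$, and $h(0,k)=1$ for $k\ge1$ by (11). Since $\zeta_{l-1}=(1-ic_{l-1}\omega)\zeta_l$,

$$\begin{aligned}h(j-1,k)-h(j,k)&=c_{j-1}\,g(j,k)&&(1\le j\le k),\\ h(j,k)-h(j,k-1)&=c_{k-1}\,g(j,k)&&(1\le j<k).\end{aligned} \tag{15}$$

Let $f_j$ be the convolution of the densities $e^{-|t|/c_l}/(2c_l)$ for $l<j$. Its characteristic function is $|\zeta_j|^2$. Being a convolution of positive, even, log-concave densities, $f_j$ has the same three properties, and so it is nonincreasing on $[0,\infty)$. If the $\tau_l$ are independent exponential variables with means $c_l$, Fourier inversion gives

$$g(j,k)=2\,\mathbb E\,f_j(\tau_j+\dots+\tau_{k-1}).$$

Thus $g(j,k)$ is positive and nonincreasing in $k$.

By (15), $h(j,k)$ is therefore decreasing in $j$ and nondecreasing in $k$, with $0<h(j,k)\le1$ for $j<k$. Moreover, for $i<j<k$,

$$h(i,k)-h(j,k)=\sum_{l=i+1}^jc_{l-1}\,g(l,k)\le\sum_{l=i+1}^jc_{l-1}\,g(l,j)=h(i,j).$$

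So $h$, extended symmetrically, is a metric on the nonnegative integers.

For $1\le j<k$, define a function $\xi=\xi^{jk}$ on $\{j-1,j,k-1,k\}$ by

$$\xi_{j-1}=h(j,k)-h(j-1,k),\qquad\xi_j=0,\qquad\xi_{k-1}=h(j,k-1),\qquad\xi_k=h(j,k).$$

This function is 1-Lipschitz with respect to $h$. The triangle inequality covers every pair except $(j-1,k-1)$, and for that pair,

$$0\le\xi_{k-1}-\xi_{j-1}=h(j,k-1)+c_{j-1}g(j,k)\le h(j,k-1)+c_{j-1}g(j,k-1)=h(j-1,k-1).$$

Extend $\xi^{jk}$ to a 1-Lipschitz function on all nonnegative integers by $\xi_l=\min_i\{\xi_i+h(i,l)\}$, the minimum being over the original domain. For $j=0<k$, put $\xi^{0k}_l=h(0,l)$. Since $h\le1$, we may add a constant to each $\xi^{jk}$ so that its values lie in $[-\frac12,\frac12]$.

Index the coordinates of $\ell^\infty$ by the pairs $j<k$ and one further symbol $*$. Let $z^l$ have coordinates $\xi_l^{jk}$, and $*$-coordinate $\frac12$. Then $\|z^l\|=\frac12$ and $\|z^j-z^k\|=h(j,k)$. Set $y^k=(z^k-z^{k+1})/c_k$ and

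$$T=\{(0,0)\}\cup\{(z^{k+1},y^k)\mid k\ge0\}.$$

For $1\le j<k$, the norm of $z^k-z^j$ is attained in coordinate $(j,k)$. By (15), both $y^{k-1}$ and $y^{j-1}$ equal $-g(j,k)$ in that coordinate. Hence $(z^k-z^j,\,y^{k-1}-y^{j-1})$ is acute. The coordinate $*$ shows in the same way that $(z^{k+1},y^k)$ is acute, so $T$ is accretive.

Finally, $2\|z^0\|=1$, and (9) gives $\|y^n\|=h(n,n+1)/c_n=I_n$. ■

The operator just constructed belongs to the class considered in Corollary 1.1. We make no claim that it has an m-accretive extension.

## 4. The Generalized Proximal Point Algorithm in Banach Space

Corollary 1.2 restricts the ratios $(1-\rho_k)c_k/\rho_k$ and excludes over-relaxation. In a uniformly convex space we can do better. Lemma 3 will show that $\|z^k-J_{c_kT}(z^k)\|$ is small, except on a set of steps with finite total relaxation weight. When $c_k\to0$, this alone says nothing about $r(z^k)$, but it is exactly what condition (b) of Theorem 1 requires.

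**Theorem 3.** Let $T$ be m-accretive on a uniformly convex Banach space $X$. Let $\{z^k\}$ obey (G), where $c_k>0$, $\rho_k>0$, and $\sum\rho_k\varepsilon_k<\infty$. Assume that

- (H1) $\displaystyle\sum_{k=0}^\infty\rho_k\min\{1,c_k^2\}=\infty$;
- (H2) there are $\bar c>0$ and $\bar\rho<1+\kappa(X)$ such that $c_k\ge\bar c$ and $\rho_k\le\bar\rho$ whenever $\rho_k>1$.

Then the following hold.

1. If $T$ has a zero, then $\{z^k\}$ is bounded, $r(z^k)\to0$, and every weak cluster point of $\{z^k\}$ is a zero of $T$.
2. If $T$ has a zero, and $X$ has the Opial property or $X^*$ has the Kadec-Klee property, then $\{z^k\}$ converges weakly to a zero of $T$.
3. If $T$ has no zero, then $\{J_{c_kT}(z^k)\}$ is unbounded. So is $\{z^k\}$, provided that $\inf\rho_k>0$ or $\sup c_k<\infty$.

**Proof.** Replacing $T$ by $\bar cT$ and $c_k$ by $c_k/\bar c$ leaves the iteration unchanged and preserves (H1). By (2), it does not affect the conclusions, so we assume $\bar c=1$. Note that $\{\rho_k\}$ is admissible. Write

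$$x^k=J_{c_kT}(z^k),\qquad y^k=(z^k-x^k)/c_k .$$

Suppose first that $T$ has a zero $z^*$ and that all $\varepsilon_k=0$. Lemma 2, applied to the acute pair $(x^k-z^*,c_ky^k)$, gives

$$\|z^{k+1}-z^*\|\le\|z^k-z^*\|-\sigma\rho_k\big(\|z^k-z^*\|-\|x^k-z^*\|\big). \tag{16}$$

In particular, $\{z^k\}$ and $\{x^k\}$ are bounded.

Fix $\eta>0$. Call step $k$ *good* if $\|z^k-x^k\|\le\eta$, and *bad* otherwise. By (16) and Lemma 3,

$$\sum_{k\text{ bad}}\rho_k<\infty. \tag{17}$$

Since $\|z^{k+1}-z^k\|=\rho_k\|z^k-x^k\|$, we can choose $m_0$ so that

$$\sum_{k\ge m_0,\ k\text{ bad}}\|z^{k+1}-z^k\|\le\eta .$$

Consider indices $m_0\le m\le n$ such that every good step $k\in[m,n)$ has $c_k<1$. Starting from $\tilde z^m=z^m$, omit the bad steps: let $\tilde z^{k+1}=G_k(\tilde z^k)$ if $k$ is good, and $\tilde z^{k+1}=\tilde z^k$ if $k$ is bad. Since the $G_k$ are nonexpansive, $\|\tilde z^k-z^k\|\le\eta$ for $m\le k\le n$. At each good step, therefore,

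$$\|\tilde z^k-J_{c_kT}(\tilde z^k)\|\le3\eta .$$

These steps have $\rho_k\le1$ by (H2). We may thus apply Theorem 1 to them, using condition (b) with $L=1$, with $3\eta$ in place of $\eta$, and with final stepsize 1. As $r(z^n)\le r(\tilde z^n)+2\eta$, we obtain, for all $(u,v)\in T$,

$$r(z^n)\le5\eta+2\|v\|+\frac{4\|z^m-u\|}{\sqrt{2+S}},\qquad\text{where }S=\sum_{m\le k<n,\ k\text{ good}}\rho_kc_k^2. \tag{18}$$

There are now two possibilities. Suppose that some good step $k\ge m_0$ has $c_k\ge1$. For any $n>k$, let $l$ be the last such step before $n$. Take $m=l+1$ and $(u,v)=(x^l,y^l)$. Then $\|v\|\le\eta$ and

$$\|z^m-u\|=|1-\rho_l|\,\|z^l-x^l\|\le\eta ,$$

so (18) gives $r(z^n)\le10\eta$.

Otherwise, every good step $k\ge m_0$ has $c_k<1$. Take $m=m_0$ and $(u,v)=(z^*,0)$. By (H1) and (17), $S\to\infty$ as $n\to\infty$, so (18) gives $\limsup r(z^n)\le5\eta$.

Since $\eta$ was arbitrary, $r(z^n)\to0$. By demiclosedness, all weak cluster points are zeroes of $T$. Under the hypothesis of assertion 2, Lemma 4 shows that there is only one. This proves assertions 1 and 2 for exact iterations.

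Now allow errors. Each restarted sequence $\{z_m^k\}_{k\ge m}$ is exact, and its parameters satisfy (H1) and (H2). By (3), $\{z^k\}$ is bounded and $\limsup r(z^k)\le2E_m$ for every $m$, which yields assertion 1. In the setting of assertion 2, $\{z_m^k\}$ converges weakly for each $m$. By (3), any two weak cluster points of $\{z^k\}$ are then at most $2E_m$ apart. Since $E_m\to0$, there is only one.

Finally, we prove assertion 3. Suppose that $R=\sup_k\|x^k-z^0\|$ is finite. We will show that $T$ has a zero. Let $\lambda>0$ and $u_\lambda=J_{\lambda T}(z^0)$. We claim that $\|u_\lambda-z^0\|\le2R$.

If not, let $\theta=(\|u_\lambda-z^0\|-2R)/\lambda>0$. For every $t>0$, Lemma 1 gives

$$(t+\lambda)\|x^k-u_\lambda\|\le\lambda\|x^k+ty^k-u_\lambda\|+t\|x^k-z^0\| .$$

Since $\|x^k-u_\lambda\|-\|x^k-z^0\|\ge\lambda\theta$, it follows that

$$\|x^k-u_\lambda+ty^k\|\ge\|x^k-u_\lambda\|+t\theta .$$

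Thus $(x^k-u_\lambda,\,c_ky^k)$ is acute, and Lemma 2 yields

$$\|z^{k+1}-u_\lambda\|\le\|z^k-u_\lambda\|-\sigma\theta\rho_kc_k+\rho_k\varepsilon_k .$$

Summing gives $\sum\rho_kc_k<\infty$. This contradicts (H1), because $\min\{1,c^2\}\le c$, and the claim is proved.

As $(z^0-u_\lambda)/\lambda\in Tu_\lambda$, inequality (1) gives $r(u_\lambda)\le2R/\lambda$. By demiclosedness, any weak cluster point of the bounded sequence $u_1,u_2,\dots$ is a zero of $T$.

Hence $\{x^k\}$ is unbounded when $T$ has no zero. If $\{z^k\}$ were bounded, $\{x^k\}$ would be bounded too, by (G) when $\inf\rho_k>0$ and by (1) when $\sup c_k<\infty$. ■

## 5. Some Special Cases

We first take $X$ to be a Hilbert space, so that $1+\kappa(X)=2$. The assumptions of Eckstein and Bertsekas listed in Section 1 then imply (H1), (H2), and $\sum\rho_k\varepsilon_k<\infty$. Both conclusions of their Theorem 3 follow from ours. Their results on Douglas-Rachford splitting and the alternating direction method of multipliers are derived from that theorem with $c_k\equiv1$. We do not extend those two methods to Banach space, since their analysis uses nonexpansiveness of $2J_{cT}-I$, which can fail there.

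Our second example is $L^p$, for $1<p<\infty$. This space and its dual are uniformly convex, so all of Theorem 3 applies. Some over-relaxation is always available.

**Lemma 5.** For $1<p<\infty$, we have $\kappa(L^p)>0$.

**Proof.** For real $a$ and $t$, let

$$B(a,t)=|a+t|^p-|a|^p-p|a|^{p-1}\operatorname{sgn}(a)\,t .$$

This function is convex in $t$, vanishes at $t=0$, and is positive otherwise. The ratio $B(1,-t)/B(1,t)$ is continuous for $t\ne0$, and it tends to 1 both as $t\to0$ and as $|t|\to\infty$. It therefore has a finite supremum $M\ge1$. By homogeneity, $B(a,-t)\le MB(a,t)$ for all $a$ and $t$. Convexity then gives $B(a,-t/M)\le B(a,t)$.

If $(f,g)$ is acute in $L^p$, the derivative $D$ of $\|f+tg\|^p$ at $t=0$ is nonnegative. Hence

$$\|f-g/M\|^p=\|f\|^p-\frac DM+\int B(f,-g/M)\le\|f\|^p+D+\int B(f,g)=\|f+g\|^p .$$

Thus $\kappa(L^p)\ge1/M$. ■

In these spaces, (H1) is the exact condition for convergence.

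**Theorem 4.** Let $1<p<\infty$, and let the positive sequences $\{c_k\}$ and $\{\rho_k\}$ satisfy (H2) for $X=L^p(0,1)$, as they do whenever $\rho_k\le1$ for all $k$. Then the following are equivalent.

1. For every m-accretive $T$ on $X$ having a zero, every sequence obeying (G) with $\sum\rho_k\varepsilon_k<\infty$ converges weakly to a zero of $T$.
2. $\sum_k\rho_k\min\{1,c_k^2\}=\infty$.

**Proof.** Theorem 3 shows that the second statement implies the first. Suppose that the series converges. Let $T=d/ds$ with periodic boundary conditions. This operator is m-accretive because $-T$ generates the isometric group of translations, and its zeroes are the constant functions.

Start the exact iteration from $z^0(s)=\cos\omega s$, where $\omega=2\pi$. Then $z^k(s)=A_k\cos(\omega s+\phi_k)$ for some $A_k>0$ and $\phi_k$, with

$$\frac{A_{k+1}^2}{A_k^2}=\frac{1+(1-\rho_k)^2c_k^2\omega^2}{1+c_k^2\omega^2}\ \ge\ 1-2\omega^2\rho_k\min\{1,c_k^2\}.$$

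Each ratio lies in $(0,1]$, and their deficits from 1 are summable, so $A_k$ has a positive limit. The iterates thus stay away from the origin in a two-dimensional subspace that contains no nonzero constant. They cannot converge weakly to a zero of $T$. ■

In particular, the unrelaxed method with $c_k=(k+1)^{-\alpha}$, $\alpha\ge0$, converges weakly to a zero for all solvable m-accretive problems in $L^p(0,1)$ precisely when $\alpha\le1/2$.

Our last example concerns constant stepsizes. Let $C$ be a subset of a normed space. A map $J:C\to C$ is *firmly nonexpansive* in the sense of Bruck (1973) if $\{(Jz,\,z-Jz)\mid z\in C\}$ is accretive. Reich and Shafrir (1987) studied the limiting behavior of $\|J^nz-J^{n+1}z\|$ for such maps in general Banach spaces. Our results give the exact worst-case rate.

**Corollary 2.1.** If $J$ is firmly nonexpansive on a subset $C$ of a normed space and has a fixed point $z^*$, then

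$$\|J^nz-J^{n+1}z\|\le\frac{2}{4^n}\binom{2n}{n}\|z-z^*\|\qquad\forall\,z\in C,\ n\ge0 .$$

For some such map on a subset of $\ell^\infty$ and some $z\ne z^*$, equality holds for every $n$.

**Proof.** Apply Corollary 1.1 with $c_k\equiv1$, using

$$\frac1\pi\int_{-\infty}^\infty\frac{d\omega}{(1+\omega^2)^{n+1}}=\frac1{4^n}\binom{2n}{n}.$$

For equality, take the sequence of Theorem 2, and define $Jz^k=z^{k+1}$ and $J0=0$. ■

Two questions about (H2) are not settled here. We do not know whether, in a space such as $L^p$ with $p\ne2$, the lower bound on the stepsizes of over-relaxed steps can be removed. Nor do we know whether convergence can persist for relaxation factors beyond $1+\kappa(X)$ when this number is less than 2.
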